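# ESTIMATION WITH CONCAVE LOSS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The inadmissibility of a normal vector $X$, with identity covariance matrix and $p\ge3$ coordinates, as an estimator of its mean $\xi$ was discovered by Stein [17]. James and Stein [14] proved that

$$\varphi_b(X)=\Bigl(1-\frac b{\|X\|^2}\Bigr)X \tag{1}$$

has smaller mean squared error than $X$ whenever $0<b<2(p-2)$, and they gave versions for an unknown variance and an unknown covariance matrix. Larger classes of improved estimators were found by Baranchik [1], Efron and Morris [8], and Stein [18]. Cellier, Fourdrinier, and Robert [6] showed that the improvement for unknown variance persists under spherically symmetric errors.

To show that the effect is not caused by an unbounded loss, James and Stein also considered

$$F(\|\hat\xi-\xi\|^2), \tag{2}$$

with $F$ smooth and concave. Here they obtained only an estimator with unspecified constants depending on $F$, and they asked for explicit estimators fit for use. Brown [4] proved inadmissibility for a much wider class of losses.

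Explicit constants for (2) were given by Brandwein and Strawderman [2], [3], Xu [20], and Kubokawa, Marchand, and Strawderman [15]. The usual method is to bound $F$ by its tangent at $\|X-\xi\|^2$, and the resulting constants depend on $F$. For $F(z)=1-e^{-sz/2}$, for example, the tangent bound gives only $b\le2(p-2)/(1+s)$.

Losses of this exponential form were treated directly, as divergence losses, by Ghosh, Mergel, and Datta [10], who showed that Baranchik's estimators still improve on $X$. Ghosh and Mergel [9] considered unknown covariance. We claim no novelty for those estimators under normal errors and exponential losses or their mixtures. Such mixtures are analytic for $z>0$, so they do not include the truncated squared error $\min(z,c)$, or Huber's or Tukey's function of the distance.

Some condition on $F$ besides monotonicity is needed. Hwang and Casella [13] obtained improvements for a zero-one loss, with constants depending on its radius, and Hwang [12] studied improvement for all nondecreasing $F$ at once. Brown and Hwang [5] proved that in the present problem no estimator achieves the latter.

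In section 2 we prove that the theorem of James and Stein holds, with the same estimators and the same range of $b$, for every continuous, nonconstant, nondecreasing concave $F$. For no such $F$ does the improvement extend beyond $b=2(p-2)$. This follows from a risk inequality which applies to every radial estimator whose unbiased estimate of quadratic risk is at most $p$, and which reduces to the formula of [14] when $F$ is linear.

In section 3 the full ranges of constants are obtained for normal errors with unknown variance or unknown covariance matrix. We also show that the estimator of [14] for unknown variance, with the constant recommended there, is at least as good as $X$ for every such loss and every jointly spherically symmetric distribution of errors and residuals. Section 4 treats shrinkage toward convex sets and, for a smaller class of losses, generalized Bayes estimators without symmetry. Section 5 lists questions left open.

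## 2. Improvement on the usual estimator for all concave losses at once

Let $p\ge3$, and let $X$ be normal with mean $\xi$ and covariance matrix $I$. Let $\mathcal F$ be the class of continuous, nonnegative, nondecreasing, concave functions on $[0,\infty)$ which are not constant. Under the loss (2), the usual estimator has constant risk $EF(\chi^2_p)$.

Write $r=\|x\|$ and consider

$$\varphi(x)=x-h(x)\frac xr , \tag{3}$$

where $h$ is a real Borel function, locally absolutely continuous on each open ray from the origin. It need not be spherically symmetric. Let $h'$ be its derivative along the ray, and put

$$d=2h'+\frac{2(p-1)}r\,h-h^2,\qquad m=\frac{p-1}r\,h-\frac{h^2}2 . \tag{4}$$

The quantity $p-d(X)$ is Stein's unbiased estimate [18] of the quadratic risk of $\varphi$.

**THEOREM 2.1.** *Suppose $d\ge0$ almost everywhere, and let $L=\|\varphi(X)-\xi\|^2$. Then $m\ge0$ almost everywhere, and for all $\xi$ and all $F\in\mathcal F$,*

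$$EF(L)\le EF(\chi^2_p)-E\bigl[d(X)\,F'(L+\chi^2_{2K+2})\bigr]. \tag{5}$$

*Here $K$, given $X$, is Poisson with mean $m(X)$, and $\chi^2_{2K+2}$, given $X$ and $K$, is a central $\chi^2$ with $2K+2$ degrees of freedom.*

For $\varphi_{p-2}$ the inequality reads

$$EF(L)\le EF(\chi^2_p)-(p-2)^2\,E\,\frac{F'(L+\chi^2_{2K+2})}{\|X\|^2}, \tag{6}$$

where $K$ has conditional mean $p(p-2)/(2\|X\|^2)$. For $F(z)=z$ there is equality, and (6) is formula (5) of [14].

The theorem also covers Baranchik's estimators, for which $rh$ is a nondecreasing function of $r$ with values in $[0,2(p-2)]$, when this function is absolutely continuous. Among them are the admissible minimax estimators of Strawderman [19].

Taking $F(z)=\min(z,c)$ in (5) gives

$$\int_0^cP\{L\le t\}\,dt\ \ge\ \int_0^cP\{\chi^2_p\le t\}\,dt\qquad\text{for all }c>0 .$$

Thus Stein's condition $d\ge0$ controls the distribution of the squared error as well as its mean.

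The proof uses a tangent taken with respect to a Poisson parameter. Let $F_j(z)=EF(z+\chi^2_{2j})$, with $F_0=F$. For $z\ge0$ and real $m$ define

$$A(z,m)=e^{-m}\sum_{j=0}^\infty\frac{m^j}{j!}F_j(z),\qquad B=\frac{\partial A}{\partial m},\qquad C=\frac{\partial^2A}{\partial m^2}. \tag{7}$$

The subscripts $z$, $w$, $m$ will denote partial derivatives.

We call $F$ smooth if $F'$ and $F''$ are bounded and continuous. Every $F\in\mathcal F$ is a uniform limit of smooth members of $\mathcal F$. Indeed, if $\eta$ is an infinitely differentiable probability density with support in $(0,1)$, then $\int F(z+\epsilon t)\eta(t)\,dt$ is smooth and differs from $F(z)$ by at most $F(\epsilon)-F(0)$.

**LEMMA 2.1.** *The functions $B$ and $C$ are continuous, and are bounded on any set on which $m$ is bounded below. For $m\ge0$,*

$$B\ge0,\qquad C\le0,\qquad F(z)\le A(z,m)-mB(z,m), \tag{8}$$

*and, with $K$ Poisson of mean $m$,*

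$$B(z,m)=2EF'(z+\chi^2_{2K+2}). \tag{9}$$

*If $F$ is smooth, then for all real $m$,*

$$B=2(A_z+B_z). \tag{10}$$

PROOF. Integration by parts gives

$$F_1(z)-F_0(z)=\int_0^\infty F'(z+t)e^{-t/2}\,dt=2EF'(z+\chi_2^2).$$

Hence

$$F_{j+1}(z)-F_j(z)=2EF'(z+\chi^2_{2j+2}). \tag{11}$$

These differences lie in $[0,F_1(0)-F(0)]$ and do not increase with $j$. The functions $B$ and $C$ are given by the series in (7), with $F_j$ replaced by its first and second differences in $j$. This proves the continuity, the bounds, the two signs, and (9).

Since $A$ is concave in $m\ge0$, its value $F(z)$ at $0$ lies below its tangent at $m$. This completes (8).

Finally, $A+B$ is the series with $F_{j+1}$ in place of $F_j$. For smooth $F$ the right side of (11) is $2F'_{j+1}(z)$, and (10) follows. ∎

We next work on a single ray. With section 4 in mind we allow a volume element $J(r)\,dr$, where

$$J(r)=\prod_{i=1}^{p-1}(\alpha_i+\beta_ir),\qquad \alpha_i,\beta_i\ge0,\quad\alpha_i^2+\beta_i^2=1 . \tag{12}$$

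Then $\kappa=J'/J$ satisfies $0\le\kappa\le(p-1)/r$ and $\kappa'\le0$. Fix a real $t$ and $z_0\ge0$, and put

$$f(r)=J(r)e^{-(r-t)^2/2},\qquad z(r,v)=z_0+(r-v-t)^2,\qquad m(r,v)=\kappa(r)v-\frac{v^2}2 .$$

**LEMMA 2.2.** *Let $h\ge0$ be locally absolutely continuous on $(0,\infty)$, with $d=2h'+2\kappa h-h^2\ge0$ almost everywhere. Then $h\le2\kappa$, so that $m(r,v)\ge0$ for $0\le v\le h(r)$. For $F\in\mathcal F$,*

$$\int_0^\infty\Bigl[F(z)+\frac d2\,B(z,m)\Bigr]_{v=h(r)}f\,dr\ \le\ \int_0^\infty F(z(r,0))\,f\,dr . \tag{13}$$

PROOF. The function $H=Jh$ satisfies

$$H'\ge\frac{H^2}{2J}. \tag{14}$$

We integrate this inequality as in [8]. If $H(r)>0$, then $H$ stays positive to the right of $r$, and the concavity of $\log J$ gives

$$\frac1{H(r)}\ge\frac12\int_r^\infty\frac{ds}{J(s)}\ge\frac1{2J(r)}\int_0^\infty e^{-\kappa(r)s}\,ds .$$

Thus $h\le2\kappa$.

Suppose now that $F$ is smooth, and evaluate $A,B,C$ at $(z(r,v),m(r,v))$. Then

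$$\frac{\partial(fA)}{\partial v}=f\bigl[-2(r-v-t)A_z+(\kappa-v)B\bigr],$$

$$\frac{\partial(fB)}{\partial r}=f\bigl[(\kappa-r+t)B+2(r-v-t)B_z+\kappa'vC\bigr].$$

Subtracting and using (10), we obtain

$$\frac{\partial(fB)}{\partial r}=\frac{\partial(fA)}{\partial v}+f\kappa'vC . \tag{15}$$

Let $Q(r)=f(r)\int_0^{h(r)}B\,dv$. This function is locally absolutely continuous. By (15), almost everywhere,

$$Q'=f\Bigl[h'B+A-F(z(r,0))+\kappa'\int_0^hvC\,dv\Bigr],$$

where $v=h(r)$ outside the integral. Since $d/2=h'+m$ at $v=h(r)$, this is the same as

$$f\bigl[F(z(r,0))-F(z)\bigr]+Q'=f\Bigl[\frac d2B+\bigl(A-mB-F(z)\bigr)+\kappa'\int_0^hvC\,dv\Bigr]. \tag{16}$$

The identity (16) does not depend on the sign of $d$ or of $m$.

Under our hypotheses the last two terms in the bracket on the right are nonnegative, by (8) and $\kappa'\le0$. Also $Q\ge0$, and $Q(r)\to0$ as $r\to\infty$, because $B$ is bounded and $h\le2(p-1)/r$. Integrating (16) over $[\epsilon,R]$ and letting $\epsilon\to0$ and $R\to\infty$ gives (13).

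If smooth functions converge uniformly to $F$, the corresponding functions $B$ converge uniformly for $m\ge0$. Fatou's lemma therefore extends (13) to all of $\mathcal F$. ∎

PROOF OF THEOREM 2.1. Use polar coordinates $x=re$, so that $J=r^{p-1}$. On almost every ray, (14) holds for almost every $r$.

On such a ray $h\ge0$. For if $H(r_0)<0$, then $H<0$ on $(0,r_0]$, and (14) gives $-1/H(r_0)\ge\frac12\int_\epsilon^{r_0}r^{1-p}\,dr$ for every $\epsilon>0$, which is impossible.

Apply lemma 2.2 with $t=e'\xi$ and $z_0=\|\xi\|^2-t^2$. Then $z(r,v)=\|(r-v)e-\xi\|^2$. Multiply (13) by $(2\pi)^{-p/2}e^{-z_0/2}$, integrate over the unit sphere, and use (9). The result is (5). ∎

We can now find, for each loss separately, exactly which constants may be used in (1). Let $\varphi_b^+(X)=(1-b/\|X\|^2)_+X$.

**THEOREM 2.2.** *Fix $F\in\mathcal F$ and $b>0$, and let $L$ be the squared error of $\varphi_b$ or of $\varphi_b^+$. Then $EF(L)\le EF(\chi^2_p)$ for all $\xi$ if and only if $b\le2(p-2)$. If $b<2(p-2)$, the inequality is strict at every $\xi$. For every $b>0$,*

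$$\lim_{\|\xi\|\to\infty}\|\xi\|^2\bigl[EF(\chi^2_p)-EF(L)\bigr]=b\Bigl(p-2-\frac b2\Bigr)\bigl[EF(\chi^2_{p+2})-EF(\chi^2_p)\bigr]. \tag{17}$$

PROOF. The two estimators correspond to $h=b/r$ and $h=\min(r,b/r)$. Where $h=b/r$ we have $d=b[2(p-2)-b]/r^2$, and where $h=r$ we have $d=2p-r^2$. So theorem 2.1 applies if $b\le2(p-2)$.

If $b<2(p-2)$, then $d>0$ almost everywhere. Both estimators map $\{r^2\ge b\}$ continuously onto the whole space, so $L$ takes arbitrarily small values with positive probability. Since $F'>0$ near $0$, the last expectation in (5) is positive.

To prove (17), first take $h=\min(r,b/r)$. With $c$ independent of $r$ and $\xi$, we have

$$|d|\le\frac c{1+r^2},\qquad |m(r,v)|\le\frac c{1+r^2}\quad(0\le v\le h),\qquad|\kappa'|h^2\le\frac c{(1+r^2)^2}.$$

Now $Q$ vanishes at both ends of each ray, and integration of (16) gives

$$EF(\chi^2_p)-EF(L)=E\Bigl[\frac d2B+\bigl(A-mB-F(L)\bigr)+\kappa'\int_0^hvC\,dv\Bigr]. \tag{18}$$

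By the bounds just listed and uniform approximation, (18) holds for every $F\in\mathcal F$. Since $C$ is bounded, Taylor's formula in $m$ shows that the last two terms in the bracket are $O((1+r^2)^{-2})$.

Hold $X-\xi$ fixed and let $\|\xi\|\to\infty$. Then $\|\xi\|^2d/2\to b(p-2-b/2)$ and $B\to B(\|X-\xi\|^2,0)$. The inequality $\|\xi\|^2\le2(1+r^2)(1+\|X-\xi\|^2)$ permits dominated convergence. Since $EB(\chi_p^2,0)=EF(\chi^2_{p+2})-EF(\chi^2_p)$, we obtain (17) for $\varphi_b^+$.

The two estimators differ only on $r^2<b$, where each loss is at most a constant times $1+\|\xi\|^2+r^{-2}$. As $r^{-2}$ is locally integrable, the difference of their risks is exponentially small in $\|\xi\|$. So (17) also holds for $\varphi_b$.

The last bracket in (17) is positive. Hence the limit is negative for $b>2(p-2)$, which proves necessity. ∎

The full range does not extend to higher powers of the error. For $\varphi_b$ with $b=2(p-2)$ we have $EL=p$, by formula (17) of [14]. Theorem 2.1, with $F(z)=\min(z,c)$, then gives

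$$E(L-c)_+\ge E(\chi^2_p-c)_+\qquad\text{for all }c>0.$$

Both sides are continuous in $c$. They are not identical, for otherwise $L$ would be distributed as $\chi_p^2$, whereas $EL^{p/2}=\infty$. Integrating against $c^{q-2}\,dc$, we find that $EL^q>E(\chi^2_p)^q$ for every $q>1$ and every $\xi$. By Fatou's lemma, for given $q$ and $\xi$ this remains true when $b$ is slightly smaller than $2(p-2)$.

## 3. Unknown variance, unknown covariance matrix, and spherically symmetric errors

Suppose that we observe $X$, with $p\ge3$ coordinates, and a residual vector $Y$, with $n\ge1$ coordinates. Assume that the joint distribution of $(X-\xi,Y)$ is spherically symmetric about the origin. In the normal case $S=\|Y\|^2$ is an independent $\sigma^2\chi^2_n$, as in [14]. Put $T=\|X\|^2/\|Y\|^2$ and

$$\varphi(X,Y)=\Bigl(1-\frac{\gamma(T)}T\Bigr)X, \tag{19}$$

with $\varphi=X$ if $X=0$ or $Y=0$. The estimator of James and Stein has $\gamma=(p-2)/(n+2)$, and its positive part has $\gamma(T)=\min\{T,(p-2)/(n+2)\}$.

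**THEOREM 3.1.** *Let $\gamma$ be nondecreasing on $(0,\infty)$, with $0\le\gamma\le a_0\le2(p-2)/(n+2)$. Then*

$$EF(\|\varphi(X,Y)-\xi\|^2)\le EF(\|X-\xi\|^2)\qquad\text{for all }\xi\text{ and all }F\in\mathcal F, \tag{20}$$

*infinite values being allowed, in each of the following cases.*

(i) *The distribution is normal, with any variance $\sigma^2>0$.*

(ii) *The distribution is any spherically symmetric one, and $(n-2)a_0\le p-1$. This always holds for $a_0=(p-2)/(n+2)$.*

(iii) *The distribution is any spherically symmetric one, and $9(p-1)(n-2)\le8pn$. This holds whenever $p\le9$ or $n\le18$.*

*In case* (i) *the inequality is strict if $0<\gamma<2(p-2)/(n+2)$ everywhere.*

The bound $2(p-2)/(n+2)$ cannot be raised, even for normal errors and linear $F$, by formula (20) of [14].

PROOF. We make three provisional assumptions: that $F$ is smooth, that $\gamma$ vanishes near $0$, and that $(X,Y)$ has a density $f(w)$, where $w=\|x-\xi\|^2+\|y\|^2$. Here $f$ is either a constant times $e^{-w/2}$ or a continuously differentiable function with compact support. In case (i) we may take $\sigma=1$, because (19) is equivariant under changes of scale and $F(\sigma^2\,\cdot)\in\mathcal F$.

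We need continuously differentiable functions $\Phi,\Psi$ of $z,w,m\ge0$ such that

$$\Phi(z,w,0)=F(z)f(w),\qquad F(z)f(w)\le\Phi-m\Psi,\qquad\Psi\ge0,\qquad\Psi_m\le0, \tag{21}$$

$$\Phi_z+\Psi_z+\Psi_w=0 . \tag{22}$$

For the normal density, lemma 2.1 supplies the pair

$$\Phi=f(w)A(z,m),\qquad\Psi=f(w)B(z,m),\qquad\text{with }\ \Phi_m-\Psi=0 . \tag{23}$$

For any of our densities, a second pair is

$$\Psi=\int_0^\infty F'(z+(1+m)t)\,f(w+t)\,dt,\qquad\Phi=F(z)f(w)+m\Psi,\qquad\text{with }\ \Phi_m-\Psi=m\Psi_m . \tag{24}$$

For this pair, (21) follows from $F'\ge0$ and $F''\le0$. Moreover $(1+m)\Psi_z+\Psi_w$ is the integral of the $t$-derivative of the integrand in (24). It therefore equals $-F'(z)f(w)$, and this is (22).

For a constant $a$ with $0<a\le a_0$, and for $x\ne0$, define

$$u=\frac{a\|y\|^2}{\|x\|^2},\qquad z=\|(1-u)x-\xi\|^2,\qquad m=\Bigl(p-1-\frac{n-2}2\,a\Bigr)u,\qquad\omega=(1+2a)u .$$

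Then

$$m-\omega=\Bigl(p-2-\frac{n+2}2\,a\Bigr)u\ge0, \tag{25}$$

and in particular $m\ge0$.

Let $V$ be the vector field $(ux,-auy)$ on the $(x,y)$ space, and write $Vg$ for the derivative of a function $g$ along it. Put

$$P=u\,x'[(1-u)x-\xi],\qquad l=p-1-(n-2)a .$$

We have $Vu=-2(1+a)u^2$, and hence $V[(1-u)x]=(1+\omega)ux$. Using also $a\|y\|^2=u\|x\|^2$, we find

$$\begin{aligned}
&Vz=2(1+\omega)P,\qquad Vw=2P,\qquad Vm=-2(1+a)um,\qquad\operatorname{div}V=[p-2-(n+2)a]u,\\
&a\frac{\partial z}{\partial a}=-2P,\qquad a\frac{\partial m}{\partial a}=lu,\qquad a\frac{\partial\omega}{\partial a}=(1+4a)u=lu-\operatorname{div}V .
\end{aligned} \tag{26}$$

Evaluate $\Phi$ and $\Psi$ at $(z,w,m)$. By (26),

$$a\frac{\partial}{\partial a}(\Phi-\omega\Psi)-\operatorname{div}(\Psi V)=-2P(\Phi_z+\Psi_z+\Psi_w)+lu(\Phi_m-\Psi)+[2(1+a)m-l\omega]\,u\Psi_m .$$

The first term on the right vanishes by (22), and the last bracket equals $[p-1+(n-2)a^2]u$. Thus

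$$a\frac{\partial}{\partial a}(\Phi-\omega\Psi)-\operatorname{div}(\Psi V)=lu(\Phi_m-\Psi)+[p-1+(n-2)a^2]\,u^2\Psi_m . \tag{27}$$

In each case of the theorem, one of the two pairs makes the right side of (27) nonpositive. In case (i) with $n\ge2$ this is immediate for the pair (23). In all other cases we use (24). The right side is then $\Gamma u^2\Psi_m$, where

$$\begin{aligned}
\Gamma&=l\Bigl(p-1-\frac{n-2}2a\Bigr)+p-1+(n-2)a^2\\
&=p(p-1)-\frac32(p-1)(n-2)a+\frac{n(n-2)}2a^2 .
\end{aligned} \tag{28}$$

If $n=1$, the second expression is positive because $a<3(p-1)$. If $n\ge2$ and $l\ge0$, the first expression is positive. These two remarks settle case (ii) and all cases with $n\le2$. If $n\ge3$, the condition in (iii) says that the quadratic in $a$ has nonpositive discriminant, so again $\Gamma\ge0$.

Now let $\zeta\ge0$ be an infinitely differentiable nondecreasing function of $T=\|x\|^2/\|y\|^2$, zero for small $T$ and constant for large $T$. Since $VT=2(1+a)uT$, we have $V\zeta\ge0$.

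On the support of $\zeta$ the functions $u$, $m$, $\omega$ are bounded. The field $\zeta\Psi V$ is continuously differentiable except at $(x,y)=0$, near which it and its divergence are bounded. Both decrease exponentially at infinity. Its divergence therefore has integral zero, and (27) gives

$$a\int\zeta\,\frac{\partial}{\partial a}(\Phi-\omega\Psi)\,dx\,dy\ \le\ \int\zeta\operatorname{div}(\Psi V)\,dx\,dy\ =\ -\int\Psi\,V\zeta\,dx\,dy\ \le\ 0 . \tag{29}$$

The set $\{T:\gamma(T)>a\}$ is empty or is a half line bounded away from $0$. By dominated convergence, the left side of (29) remains nonpositive when $\zeta$ is the indicator of this set.

Divide by $a$ and integrate over $0<a<a_0$. Fubini's theorem applies, since on $\{\gamma(T)>0\}$ the derivative $\partial(\Phi-\omega\Psi)/\partial a$ has an integrable bound independent of $a$. At $a=0$ we have $m=\omega=0$, so

$$\int[\Phi-\omega\Psi]_{a=\gamma(T)}\,dx\,dy\le EF(\|X-\xi\|^2).$$

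Together with the second relation in (21), this yields

$$EF(\|\varphi-\xi\|^2)+\int[(m-\omega)\Psi]_{a=\gamma(T)}\,dx\,dy\ \le\ EF(\|X-\xi\|^2). \tag{30}$$

By (25) the integrand is nonnegative.

It remains to remove the provisional assumptions. Apply (30) with $\gamma$ replaced by $0$ on $(0,\epsilon)$, and let $\epsilon\to0$. Then let the smooth approximations of section 2 tend to $F$; their derivatives converge to $F'$ almost everywhere. By Fatou's lemma, (30) survives both limits.

This proves case (i). It also proves the statement about strict inequality. For the normal density, $\Psi>0$ whenever $z$ is small, and $z$ is small on a set of positive measure, namely where $x$ is near $\xi$ and $\|y\|/\|x\|$ is small.

In cases (ii) and (iii), conditioning on $\|X-\xi\|^2+\|Y\|^2$ reduces (20) to the uniform distribution on a sphere with center $(\xi,0)$. Radius zero is trivial. By monotone convergence we may replace $F$ by $\min(F,c)$, and so assume it bounded.

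The loss of $\varphi$ is then a bounded function of $(x,y)$. It is continuous outside the sets $x=0$, $y=0$, and the countably many cones $T=\text{constant}$ at which $\gamma$ jumps. These sets have surface measure zero on the sphere. The uniform distribution is a weak limit of distributions with compactly supported densities $f(w)$ of the kind already treated, so (20) passes to the limit. ∎

By conditioning on the scale, the inequality in case (i) extends to all scale mixtures of normal distributions. The case of an unknown covariance matrix follows by the reduction used in [14].

**THEOREM 3.2.** *Let $X$ be normal with mean $\xi$ and nonsingular covariance matrix $\Sigma$. Let $S$ be an independent Wishart matrix with $n\ge p\ge3$ degrees of freedom and expectation $n\Sigma$. Put $T=X'S^{-1}X$ and $\varphi=[1-\gamma(T)/T]X$, where $\gamma$ is nondecreasing and*

$$0\le\gamma\le\frac{2(p-2)}{n-p+3}. \tag{31}$$

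*Then for all $\xi$, $\Sigma$, and $F\in\mathcal F$,*

$$EF[(\varphi-\xi)'\Sigma^{-1}(\varphi-\xi)]\le EF(\chi^2_p).$$

*The inequality is strict if both inequalities in* (31) *are strict everywhere.*

PROOF. By equivariance we may take $\Sigma=I$. Then $\|X\|^2/T$ is a $\chi^2_{n-p+1}$ independent of $X$; see the discussion following (24) in [14]. Apply case (i) of theorem 3.1 with $n-p+1$ in place of $n$. ∎

## 4. Estimators which do not shrink toward a point

We return to normal $X$ with covariance matrix $I$. Lemma 2.2 applies equally to the rays normal to a convex set. Estimators which move along such rays were studied for quadratic loss by Kuriki and Takemura [16].

Let $\Lambda$ be a nonempty closed convex set. Each $x\notin\Lambda$ is uniquely of the form $c+re$, where $c$ is the nearest point of $\Lambda$, $r>0$, and $e$ is an outer unit normal at $c$. We use the local Steiner formula (Zähle [21]; Hug, Last, and Weil [11]). It states that there are a $\sigma$-finite measure $\nu$ on the set of pairs $(c,e)$ and functions $J_{c,e}$ of the form (12), measurable in $(c,e)$, such that

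$$\int_{x\notin\Lambda}G(x)\,dx=\int d\nu(c,e)\int_0^\infty G(c+re)J_{c,e}(r)\,dr \tag{32}$$

for all nonnegative Borel $G$. The ratios $\beta_i/\alpha_i$, possibly infinite, are the generalized principal curvatures.

**THEOREM 4.1.** *Let $\varphi(x)=x$ on $\Lambda$ and $\varphi(x)=x-h(x)e$ off $\Lambda$, where $h\ge0$ is Borel and locally absolutely continuous on each normal ray. With $\kappa=J'_{c,e}/J_{c,e}$, put $d=2h'+2\kappa h-h^2$ and $m=\kappa h-h^2/2$ off $\Lambda$, and $d=m=0$ on $\Lambda$. If $d\ge0$ almost everywhere, then the conclusions of theorem 2.1 hold.*

PROOF. Apply lemma 2.2 on almost every ray, with $t=e'(\xi-c)$ and $z_0=\|\xi-c\|^2-t^2$. Multiply by $(2\pi)^{-p/2}e^{-z_0/2}$, integrate by means of (32), and use (9). On $\Lambda$ the losses of $\varphi$ and $X$ agree. ∎

If $\Lambda$ is a linear subspace of codimension $j\ge3$, then $J=r^{j-1}$, and we may take $h=b/r$ or $h=\min(r,b/r)$ with $0<b\le2(j-2)$. For $p\ge4$ this includes shrinkage toward the mean of the coordinates.

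For estimators which do not move along a family of straight rays we have a result only for a smaller class of losses. Its proof combines a completion of the square, as in the work on divergence loss [10], with the bound for a Jacobian used in transportation proofs of Gaussian inequalities [7].

**THEOREM 4.2.** *Let $M$ be the marginal density of $X$ under a nonzero prior measure, proper or not. Suppose that $M$ is finite everywhere and $\sqrt M$ is superharmonic, and let $\varphi(x)=x+\nabla\log M(x)$. Then $EF(\|\varphi(X)-\xi\|^2)\le EF(\chi^2_p)$ for all $\xi$ whenever*

$$F(z)=c_0+c_1z+\int_{(0,\infty)}(1-e^{-sz/2})\,d\mu(s), \tag{33}$$

*with $c_0,c_1\ge0$ and $\mu$ a nonnegative measure for which $F$ is finite.*

The linear case is the theorem of Stein [18]. The class (33) contains the losses $\|\hat\xi-\xi\|^q$ for $0<q\le2$.

PROOF. Let $g=\nabla\log M$, fix $s>0$, and put $\tau=s/(1+s)$. The matrix $I+\nabla g$ is the posterior covariance matrix, so $I+\tau\nabla g\ge(1-\tau)I$. Hence $x\mapsto x+\tau g(x)$ is the gradient of a smooth strongly convex function, and is a diffeomorphism of the whole space.

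Superharmonicity of $\sqrt M$ means that $2\operatorname{div}g+\|g\|^2\le0$. Therefore

$$\det(I+\tau\nabla g)\le e^{\tau\operatorname{div}g}\le e^{-\tau\|g\|^2/2}.$$

Also

$$\|x-\xi\|^2+s\|x+g-\xi\|^2=(1+s)\|x+\tau g-\xi\|^2+\tau\|g\|^2 .$$

It follows that

$$Ee^{-s\|\varphi-\xi\|^2/2}\ge(2\pi)^{-p/2}\int e^{-(1+s)\|x+\tau g-\xi\|^2/2}\det(I+\tau\nabla g)\,dx=(1+s)^{-p/2}=Ee^{-s\chi^2_p/2}.$$

This proves the assertion for $1-e^{-sz/2}$. Dividing by $s/2$ and letting $s\downarrow0$ gives it for $z$, and integration with respect to $\mu$ completes the proof. ∎

## 5. Some unsolved problems

(i) Does theorem 4.2 hold for all $F\in\mathcal F$? By theorem 2.1 it does when the prior is spherically symmetric.

(ii) Does (20) hold up to $a_0=2(p-2)/(n+2)$ for every spherically symmetric distribution, whatever $p$ and $n$ may be? Our argument fails when the coefficient (28) becomes negative.

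(iii) For which convex $F$ is $\varphi^+_{p-2}$ better than $X$? The negative result at the end of section 2 concerns only $\varphi_b$ with $b$ near $2(p-2)$.

(iv) What replaces (5) when the loss is a concave function of a quadratic form other than the one defined by the inverse covariance matrix?
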